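# Error Analysis of Laplacian Eigenmaps by a Single Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Zhou and Srebro (2011): the squared distance from a function $f$ to the span of the first $k$ eigenfunctions of a weighted Laplacian is at most $J_p(f)/\lambda_{k+1}$. The proof minimizes one quadratic form and tests the resulting equation once. It uses no eigenfunction expansion, no variational formula for $\lambda_{k+1}$, and no estimate of the energy of the residual. We also derive their learning rate, without Weyl's law and without the logarithmic factor, for predictions truncated to the label range. Without truncation the expected error can be infinite.

## 1 Introduction

Laplacian Eigenmaps is a method of semi-supervised learning (SSL) that fits the labels by least squares on the first $k$ eigenvectors of a graph Laplacian (Belkin and Niyogi, 2004). Zhou and Srebro (2011) studied it with infinite unlabeled data of density $p$, where the eigenvectors are replaced by eigenfunctions of a weighted Laplacian. They showed that the relevant measure of complexity is

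$$J_p(f)=\int_\Omega|\nabla f|^2\,p\,dx .$$

Their main technical result (their Theorem 2) states that the span $S_k$ of the first $k$ eigenfunctions satisfies

$$\inf_{g\in S_k}\|f-g\|_{L^2(p)}^2\le\frac{J_p(f)}{\lambda_{k+1}}\qquad\text{for all } f\in C^1(\Omega). \tag{1}$$

Two proofs of (1) are standard. The first applies Rayleigh's principle for $\lambda_{k+1}$ to the residual, and then shows that the residual has no more energy than $f$. This is the route of Zhou and Srebro, and of Strauss (2008, pp. 311–313). The second expands $f$ in a complete system of eigenfunctions, see e.g. Aflalo and Kimmel (2013). In both, the real work lies in the quoted spectral result. Indeed, for $f\perp S_k$, inequality (1) is exactly the hard half of Rayleigh's principle.

We prove (1) directly (Theorem 2 in Section 4.1). Let $P$ be the orthogonal projection onto $S_k$. Then (1) says that

$$J_p(u)+\lambda_{k+1}\|Pu\|_{L^2(p)}^2\ \ge\ \lambda_{k+1}\qquad\text{whenever }\|u\|_{L^2(p)}=1 .$$

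If this failed, the minimizer of the left side would be an eigenfunction missing from the list. Adding such a penalty is the deflation method of Hotelling (1933). The same functional is used for matrices by Higgott et al. (2019), who justify it by an eigenvector expansion. Here it replaces the expansion.

Sections 4.2 to 6 derive the learning rates and are not needed for (1). Section 7 compares the proofs and explains why the rates are stated for truncated predictions.

## 2 Setup

Let $\Omega\subset\mathbb R^N$ be a compact $d$-dimensional smooth submanifold with smooth, possibly empty, boundary. We allow $d=N$ and do not assume that $\Omega$ is connected. Let $p$ be a smooth probability density on $\Omega$ with $0<a\le p\le b<\infty$. We write

$$\langle f,g\rangle=\int_\Omega fg\,p\,dx,\qquad \|f\|^2=\langle f,f\rangle,\qquad J_p(f,g)=\int_\Omega\nabla f\cdot\nabla g\;p\,dx .$$

The Sobolev space $H^1\supset C^1(\Omega)$ is a Hilbert space with squared norm $\|f\|^2+J_p(f)$, and smooth functions are dense in it.

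The labeled pairs $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d., with $x_i\sim p$ and $|y_i|\le1$. The regression function is $\mathbb E[y\mid x]$.

## 3 Limit of Infinite Unlabeled Data

### 3.1 Laplacian Eigenmaps Space

The weighted Laplacian is $\tilde\Delta_r g=-p^{-1}\operatorname{div}(p\nabla g)$, with the Neumann boundary condition. In the usual weak form, a nonzero $\phi\in H^1$ is an eigenfunction with eigenvalue $\mu$ if

$$J_p(\phi,v)=\mu\langle\phi,v\rangle\qquad\text{for all }v\in H^1. \tag{2}$$

Let $0\le\lambda_1\le\lambda_2\le\cdots$ list the eigenvalues with multiplicity, and let $\phi_1,\phi_2,\dots$ be corresponding orthonormal eigenfunctions. Put $S_k=\operatorname{span}(\phi_1,\dots,\phi_k)$ and $Pf=\sum_{i\le k}\langle f,\phi_i\rangle\phi_i$.

By the definition of this list, every eigenfunction with eigenvalue below $\lambda_{k+1}$ lies in $S_k$. We do not assume that the $\phi_i$ span $L^2(p)$.

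### 3.2 Compactness

The only fact about $\Omega$ that we need is a classical inequality of Friedrichs (Courant and Hilbert, 1937, Chapter VII). We include its proof. Theorem 2 uses only the last sentence of the lemma, which is Rellich's compactness theorem.

**Lemma 1.** *There are $c>0$ and an integer $R\ge1$, depending only on $\Omega$ and $p$, such that for every $k\ge R$ there exist $w_1,\dots,w_k\in L^2(p)$ with*

$$\|g\|^2\le\frac{J_p(g)}{c\,k^{2/d}}+\sum_{j=1}^k\langle g,w_j\rangle^2\qquad\text{for all }g\in H^1. \tag{3}$$

*In particular, weak convergence in $H^1$ implies convergence in $L^2(p)$.*

*Proof.* Let $g$ be smooth on a cube $Q\subset\mathbb R^d$ of side $h$. Move from $x\in Q$ to $z\in Q$ one coordinate at a time. By Cauchy–Schwarz,

$$(g(x)-g(z))^2\le dh\sum_{i=1}^d\int|\partial_ig(z_1,\dots,z_{i-1},t,x_{i+1},\dots,x_d)|^2\,dt,$$

where $t$ runs over the $i$-th side of $Q$. Integrating in $x$ and $z$ gives $\int_Q(g-\bar g)^2\le\frac d2h^2\int_Q|\nabla g|^2$, where $\bar g$ is the mean of $g$ on $Q$.

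By compactness, $\Omega$ is covered by finitely many, say $R$, smoothly embedded copies of $[0,1]^d$. In each copy, the measure $p\,dx$ and the length of the gradient are comparable to their Euclidean counterparts. Cut each copy into $\ell^d$ cells of side $1/\ell$. For a cell $A$, put $w_A=\mathbf 1_A/\|\mathbf 1_A\|$. Then for smooth $g$, and by density for all $g\in H^1$,

$$\int_Ag^2p\,dx-\langle g,w_A\rangle^2=\min_{s\in\mathbb R}\int_A(g-s)^2p\,dx\le\frac{C}{\ell^2}\int_A|\nabla g|^2p\,dx,$$

with $C=C(\Omega,p)$. Summing over the $R\ell^d$ cells gives

$$\|g\|^2\le CR\,\ell^{-2}J_p(g)+\sum_A\langle g,w_A\rangle^2 .$$

To get (3), take $\ell=\lfloor(k/R)^{1/d}\rfloor\ge\frac12(k/R)^{1/d}$ and pad the list of the $w_A$ with zeros.

If $g_i\to0$ weakly in $H^1$, then $J_p(g_i)$ is bounded and the sum in (3) tends to zero for each fixed $k$. Since $k$ is arbitrary, $\|g_i\|\to0$. □

## 4 Error Analysis

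### 4.1 Approximation Error

The following theorem is (1), extended to all of $H^1$ and written so as to allow $\lambda_{k+1}=0$.

**Theorem 2.** *For every $f\in H^1$ and every $k\ge1$,*

$$\lambda_{k+1}\inf_{g\in S_k}\|f-g\|^2\le J_p(f).$$

*Proof.* Put $\lambda=\lambda_{k+1}$. The infimum equals $\|f\|^2-\|Pf\|^2$, so we must show that

$$\mu:=\inf\big\{J_p(u)+\lambda\|Pu\|^2:\ u\in H^1,\ \|u\|=1\big\}\ \ge\ \lambda .$$

A minimizing sequence is bounded in $H^1$. A subsequence therefore converges weakly in $H^1$, and by Lemma 1 also in $L^2(p)$. Since $J_p$ is weakly lower semicontinuous, the limit $u$ is a minimizer. The nonnegative quadratic form $J_p(\cdot)+\lambda\|P\cdot\|^2-\mu\|\cdot\|^2$ vanishes at $u$, and hence so does its derivative:

$$J_p(u,v)+\lambda\langle Pu,v\rangle=\mu\langle u,v\rangle\qquad\text{for all }v\in H^1. \tag{4}$$

Suppose that $\mu<\lambda$. Taking $v=\phi_i$ with $i\le k$ and using (2) gives

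$$(\lambda_i+\lambda-\mu)\langle u,\phi_i\rangle=0,$$

so $Pu=0$. Then (4) says that $u$ is an eigenfunction with eigenvalue $\mu<\lambda_{k+1}$, so $u\in S_k$. Thus $u=Pu=0$, contradicting $\|u\|=1$. □

Equality holds for $f=\phi_{k+1}$.

### 4.2 Least Squares Estimate Error

From now on, $f$ is the regression function. Let $\hat f_k$ minimize $\sum_{i\le n}(y_i-g(x_i))^2$ over $g\in S_k$, with ties broken by any measurable rule. Define the truncated predictor and its integrated mean squared error by

$$\bar f_k=\max(-1,\min(1,\hat f_k)),\qquad \mathrm{IMSE}=\mathbb E\|f-\bar f_k\|^2 .$$

The next bound and its leave-one-out argument are due to Mourtada et al. (2021, Theorem 1), who build on Forster and Warmuth (2002). For bounded labels the proof is short, so we give it in full.

**Lemma 3.** *For all $n,k\ge1$, we have $\mathrm{IMSE}\le\|f-Pf\|^2+8k/(n+1)$.*

*Proof.* Draw $n+1$ pairs, with label vector $Y$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $V=\{(g(x_j))_{j\le n+1}:g\in S_k\}$. Put $r=Y-\Pi Y$ and $h_i=\Pi_{ii}$. Then $h_i\ge0$ and $\sum_ih_i=\dim V\le k$.

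Fix $i$. Let $z\in V$ be the vector of values of the least squares fit computed without pair $i$, and put $t_i=y_i-z_i$. The normal equations say that $Y-z-t_ie_i\perp V$, where $e_i$ is the $i$-th coordinate vector. Hence $\Pi Y-z=t_i\Pi e_i$, and the $i$-th coordinate gives $r_i=(1-h_i)t_i$.

Let $L_i$ be the squared error at pair $i$ of this fit after truncation. Since $|y_i|\le1$, we have $L_i\le\min(t_i^2,4)$. Therefore

$$L_i\le(1-h_i)^2L_i+2h_iL_i\le r_i^2+8h_i .$$

Since $\Pi Y$ is the point of $V$ nearest to $Y$, summing gives

$$\sum_{i=1}^{n+1}L_i\le\sum_{i=1}^{n+1}\big(y_i-(Pf)(x_i)\big)^2+8k .$$

Put $\sigma^2=\mathbb E(y-f(x))^2$. Pair $i$ is independent of the other $n$ pairs, so $\mathbb EL_i=\sigma^2+\mathrm{IMSE}$. Each square on the right has mean $\sigma^2+\|f-Pf\|^2$. Take expectations and divide by $n+1$. □

### 4.3 Error for Laplacian Eigenmaps SSL

For $f\in H^1$ and $\lambda_{k+1}>0$, Theorem 2 and Lemma 3 give

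$$\mathrm{IMSE}\le\frac{J_p(f)}{\lambda_{k+1}}+\frac{8k}{n+1}. \tag{5}$$

## 5 Optimal Error Rate

Balancing (5) requires only a lower bound on $\lambda_{k+1}$. Lemma 1 supplies one, through the dimension count familiar from Courant's Neumann bracketing.

**Theorem 4.** *Let $f\in H^1$, and let $c$ and $R$ be as in Lemma 1. For $k=R+\lfloor(nJ_p(f)/c)^{d/(d+2)}\rfloor$,*

$$\mathrm{IMSE}\le9\Big(\frac{J_p(f)}{c}\Big)^{\frac d{d+2}}n^{-\frac2{d+2}}+\frac{8R}n .$$

*For $k$ of order $(n/\log n)^{d/(d+2)}$, we have $\mathrm{IMSE}=O\big((n/\log n)^{-2/(d+2)}\big)$.*

*Proof.* Let $k\ge R$. Since $\dim S_{k+1}=k+1$, some $g\in S_{k+1}$ with $\|g\|=1$ is orthogonal to $w_1,\dots,w_k$. By (3) and (2),

$$c\,k^{2/d}\le J_p(g)=\sum_{i\le k+1}\lambda_i\langle g,\phi_i\rangle^2\le\lambda_{k+1}. \tag{6}$$

So (5) gives $\mathrm{IMSE}\le J_p(f)/(ck^{2/d})+8k/n$, which proves the second claim.

For the first claim, put $t=(nJ_p(f)/c)^{d/(d+2)}$, so that $t\le k\le t+R$. The two terms are then at most $t/n$ and $8(t+R)/n$. □

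The second claim is the rate in Theorem 3 of Zhou and Srebro, for the truncated predictor. Our $c$ is not the Weyl constant that appears there. However, the first bound has no logarithm, so for $J_p(f)>0$ and large $n$ it is smaller than theirs whatever the constants.

## 6 Analysis for $C^m$ Functions

For smoother functions, Zhou and Srebro use the seminorm $\sum_i\lambda_i^m\langle f,\phi_i\rangle^2$, under boundary conditions that they leave implicit. Put $s=\lfloor m/2\rfloor$. We assume that $f\in C^m(\Omega)$ and that $\tilde\Delta_r^jf$ satisfies the Neumann condition for $0\le j<s$. We use the seminorm in its differential form: $J_m(f)=\|\tilde\Delta_r^sf\|^2$ for even $m$, and $J_m(f)=J_p(\tilde\Delta_r^sf)$ for odd $m$.

**Theorem 5.** *For such $f$, we have $\lambda_{k+1}^m\|f-Pf\|^2\le J_m(f)$. For $k$ of order $n^{d/(d+2m)}$, we have $\mathrm{IMSE}=O(n^{-2m/(2m+d)})$.*

*Proof.* Let $g\in C^2(\Omega)$ satisfy the Neumann condition, and put $r=(I-P)g$. Then $J_p(Pg,r)=0$ by (2). Theorem 2 and Green's identity give

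$$\lambda_{k+1}\|r\|^2\le J_p(r)=J_p(g,r)=\langle\tilde\Delta_rg,r\rangle\le\|(I-P)\tilde\Delta_rg\|\,\|r\| .$$

Applying this to $g=\tilde\Delta_r^jf$ for $0\le j<s$ yields $\lambda_{k+1}^s\|(I-P)f\|\le\|(I-P)\tilde\Delta_r^sf\|$. Square this inequality, then use $\|I-P\|\le1$ if $m$ is even and Theorem 2 if $m$ is odd. The rate follows from Lemma 3 and (6). □

## 7 Discussion

**Comparison to Rayleigh's Principle.** Starting from compactness, the classical proof of (1) has three steps:

1. Minimize $J_p$ on the unit sphere of $S_k^\perp$.
2. Extend the resulting equation to test functions in $S_k$, so that the minimizer is an eigenfunction.
3. Prove $J_p(f-Pf)\le J_p(f)$, to pass from $S_k^\perp$ to a general $f$.

Zhou and Srebro quote the first two steps, and most of their proof is the third. Our argument is about as long as the first two steps alone. It has no orthogonality constraint, and the third step disappears.

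**Comparison to Eigenfunction Expansions.** If completeness of the $\phi_i$ is granted, (1) follows in two lines from Parseval's identity and Bessel's inequality for the gradients. But completeness requires either the minimization above for every $k$, followed by a limit, or a solution operator together with the spectral theorem for compact operators. Here completeness is a consequence: Theorem 2 and (6) give $Pf\to f$ as $k\to\infty$, for every $f\in H^1$.

Even the existence of the list in Section 3.1, which (1) presupposes, needs nothing further. Eigenspaces are orthogonal by (2). The argument for (6) applies to any $k+1$ orthonormal eigenfunctions, so only finitely many lie below any given level. If there were only $k$ in all, the proof of Theorem 2 would apply with every $\lambda>0$ and would give $H^1=S_k$.

**Comparison to Other Error Bounds.** Aflalo et al. (2015) show that no other $k$-dimensional space improves the constant in (1). Green et al. (2021) obtain rates without logarithms for a spectral series estimator, and for the in-sample error of regression on graph eigenvectors. We claim no novelty for the rates or for Lemmas 1 and 3. The contribution is the direct proof of Theorem 2, and the observation that the single inequality (3) supplies all the spectral information needed for the rate.

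**The Role of Truncation.** Zhou and Srebro state their learning rates for the untruncated $\hat f_k$. Under their standing assumptions, which do not require a connected support, its expected error can be infinite.

Take $p$ uniform on $[0,\pi]\cup[4,4+\pi/\sqrt2]$, labels in $\{-1,1\}$, and any smooth regression function with $|f|\le\frac12$. The eigenvalues are $j^2$ and $2j^2$ for $j\ge0$, and the positive ones are simple. Let $3\le k\le n$. Then $S_k$ is a direct sum of two spaces, one supported on each interval. The first consists of the polynomials in $\cos x$ of degree less than $q$, for some $2\le q\le k$.

With positive probability, $x_1,\dots,x_q$ fall in $[0,\pi]$ and the other points do not. On this event $\hat f_k$ almost surely interpolates these $q$ labels. Given the inputs, $y_1\ne y_2$ with probability at least $3/8$, and then $\sup_{[0,\pi]}|\hat f_k'|\ge2/|x_1-x_2|$. Since $S_k$ is finite-dimensional, this forces $\|\hat f_k\|\ge c_k/|x_1-x_2|$ for some $c_k>0$. The function $|x_1-x_2|^{-2}$ is not integrable on $[0,\pi]^2$, so $\mathbb E\|f-\hat f_k\|^2=\infty$.

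The same argument applies on the single interval $[0,\pi]$ when $n=k\ge2$. We neither prove nor refute the untruncated rate for connected $\Omega$ and $k$ much smaller than $n$. Theorem 2 involves no estimator and is unaffected.

## References

Y. Aflalo and R. Kimmel. Spectral multidimensional scaling. *Proceedings of the National Academy of Sciences*, 110(45):18052–18057, 2013.

Y. Aflalo, H. Brezis, and R. Kimmel. On the optimality of shape and data representation in the spectral domain. *SIAM Journal on Imaging Sciences*, 8(2), 2015. arXiv:1409.4349.

M. Belkin and P. Niyogi. Semi-supervised learning on Riemannian manifolds. *Machine Learning*, 56:209–239, 2004.

R. Courant and D. Hilbert. *Methoden der mathematischen Physik*, volume II. Springer, 1937.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64(1):76–102, 2002.

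A. Green, S. Balakrishnan, and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian Eigenmaps on neighborhood graphs. arXiv:2111.07394, 2021.

O. Higgott, D. Wang, and S. Brierley. Variational quantum computation of excited states. *Quantum*, 3:156, 2019. arXiv:1805.08138.

H. Hotelling. Analysis of a complex of statistical variables into principal components. *Journal of Educational Psychology*, 24:417–441, 1933.

J. Mourtada, T. Vaškevičius, and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

W. A. Strauss. *Partial Differential Equations: An Introduction*. Wiley, second edition, 2008.

X. Zhou and N. Srebro. Error analysis of Laplacian Eigenmaps for semi-supervised learning. In *AISTATS*, volume 15 of JMLR W&CP, 2011.
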